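# An Area Law for Orthogonal Multi-Output Gaussian Processes on Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

The Orthogonal Instantaneous Linear Mixing Model (OILMM) makes multi-output inference cheap by treating the data as independent time series in a fixed orthogonal basis. We determine the order of the loss that this assumption causes for stationary spatio–temporal Gaussian fields on a lattice, assuming a positive spectral density and a covariance with a summable second spatial moment. The loss is the Kullback–Leibler divergence per time step, and one latent process per output is allowed.

If the field is not time reversible, the least loss is proportional to the number of sites, up to a boundary term. If it is reversible, the loss is at most proportional to the *perimeter* of the set of sites. This holds for every finite set, with a basis that depends on the set alone. On large domains with a continuously differentiable boundary, no basis improves this order, unless the field is a separable term plus a spatially white term. Nonorthogonal bases with diagonal projected noise enlarge the exception only to sums of two separable terms.

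## 1. Introduction

Gaussian processes (GPs) are a standard model for quantities that vary in space and time. With $p$ sites and $n$ time points, direct inference takes $O(n^3p^3)$ time. Bruinsma et al. (2020) reduce this cost with the OILMM, in which an orthogonal change of basis turns the outputs into independent single-output problems. They observe that separable spatio–temporal GPs are OILMMs with $p$ latent processes. Giving each latent process its own kernel then produces nonseparable models in which inference takes $O(n^3p+np^2)$ time.

This construction does not say which nonseparable fields are approximated well, or in which basis. Consider a climate variable recorded on the land cells of a grid. On the infinite grid, plane waves decouple a stationary, time-reversible field exactly. A coastline destroys their orthogonality, and it is unclear what should replace them.

For rectangles there is a classical answer: periodic boundary conditions cause an error of the order of the boundary (Whittle, 1954; Guyon, 1982; Kent & Mardia, 1996). Laplacian eigenfunctions are available on other shapes (Solin & Särkkä, 2020), but they are adapted to isotropic kernels. For general kernels and shapes, one can tile the domain with dyadic cubes and use a Fourier basis on each. On a disc of radius $L$, this gives a bound of order $L\log L$.

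In this paper, we prove that a loss of the order of the perimeter is achievable for *every* finite set of lattice sites and every reversible field satisfying the assumptions of Mod. 2 (Prop. 2). The proof builds an orthonormal basis of approximate plane waves on an arbitrary set (Prop. 3). We also prove a matching lower bound over all bases on large smooth domains, and identify exactly the fields that escape it (Prop. 4). To our knowledge, both bounds are new. The basis matters: the eigenvectors of the spatial covariance, which Bruinsma et al. suggest, can lose order $p$ on a square where the optimum is of order $\sqrt p$ (Sec. 4.3). Proofs are in the supplementary material.

## 2. Decoupled Models of Spatio–Temporal Fields

### 2.1. The Models

**Mod. 1 (Decoupled mixing model).** Let $y(t)=Hx(t)+\varepsilon(t)$. Here $H$ is a $p\times m$ matrix of rank $m$, the components of $x$ are independent unit-variance GPs, and $\varepsilon$ is independent white Gaussian noise with covariance $\Sigma\succ0$. The model is *decoupled* if the projected noise $\Sigma_T=(H^\top\Sigma^{-1}H)^{-1}$ is diagonal. It is an *OILMM* if $H=US^{1/2}$ and $\Sigma=\sigma^2I+HDH^\top$, where $U$ has orthonormal columns and $S\succ0$, $D\succeq0$ are diagonal.

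Every OILMM is decoupled. The larger class was characterised by Bruinsma et al. (2020) and developed by Truffinet et al. (2023). We allow any $m\le p$ and any latent kernels.

**Mod. 2 (Stationary lattice field).** The data come from a centred, real, stationary Gaussian field on $\mathbb Z^d\times\mathbb Z$ with covariance
$$c(z,t)=\iint e^{i(k\cdot z+\omega t)}f(k,\omega)\,dk\,d\omega ,$$
where $f>0$ and $\sum_{z,t}(1+|z|^2)|c(z,t)|<\infty$.

All frequency integrals are averages over tori. We write $f_\omega=f(\cdot,\omega)$. The field is *reversible*, or fully symmetric (Gneiting, 2002), if $c(z,t)=c(z,-t)$. Equivalently, every $f_\omega$ is even.

The outputs are the values of the field on a finite nonempty set $\Omega\subset\mathbb Z^d$, so $p=|\Omega|$. The *perimeter* $|\partial\Omega|$ is the number of nearest-neighbour edges with exactly one end in $\Omega$.

### 2.2. The Loss of a Basis

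The *loss* of a model is $\liminf_n n^{-1}\mathrm{KL}(\text{field}\,\|\,\text{model})$, with both laws restricted to $\Omega\times\{1,\dots,n\}$. By the chain rule, it is the long-run expected shortfall in one-step predictive log-probability. Let $\kappa_{\rm orth}(\Omega)$ and $\kappa_{\rm dec}(\Omega)$ be its infima over OILMMs and over decoupled models.

For a function $g$ on the torus, let $T_\Omega(g)$ have entries $\int e^{ik\cdot(z-z')}g(k)\,dk$ for $z,z'\in\Omega$. The outputs have spectral matrix $\Gamma_\omega=T_\Omega(f_\omega)$.

**Prop. 1.** For an invertible real $p\times p$ matrix $B$, put
$$\mathcal L_f(B)=\frac12\int\Big[\sum_{a=1}^p\log(B\Gamma_\omega B^\top)_{aa}-\log\det(B\Gamma_\omega B^\top)\Big]d\omega .$$
Then $\kappa_{\rm dec}$ is the infimum of $\mathcal L_f$ over invertible matrices, and $\kappa_{\rm orth}$ is its infimum over orthogonal matrices.

This is the joint diagonalisation criterion of Flury (1984) and Pham (2001). App. A gives the derivation.

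## 3. The Area Law

Define
$$\bar f(k,\omega)=\tfrac12\big(f(k,\omega)+f(-k,\omega)\big),\qquad v_f=\frac12\iint\log\frac{\bar f}{f}\,dk\,d\omega .$$
By the inequality of arithmetic and geometric means, $v_f\ge0$, with equality exactly for reversible fields.

**Prop. 2 (Upper bound).** Every finite $\Omega\subset\mathbb Z^d$ has an orthogonal $p\times p$ matrix $U_\Omega$ such that, for every field in Mod. 2,
$$v_f\,p-C_f|\partial\Omega|\ \le\ \kappa_{\rm dec}(\Omega)\ \le\ \kappa_{\rm orth}(\Omega)\ \le\ \mathcal L_f(U_\Omega^\top)\ \le\ v_f\,p+C_f|\partial\Omega| .$$
The constant $C_f$ depends only on $f$ and $d$.

The set may be disconnected or have holes of any size. Since $U_\Omega$ does not depend on $f$, it can stay fixed while the kernels are learned. Prop. 2 is proven in App. D.

### 3.1. Choice of Basis

The columns of $U_\Omega$ come from the next result, in which $\hat u$ is the Fourier transform of $u$ and $\hat g(z)$ are Fourier coefficients.

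**Prop. 3 (Approximate plane waves).** For every finite $\Omega\subset\mathbb Z^d$, there are an orthonormal basis $u_1,\dots,u_p$ of $\mathbb R^\Omega$ and frequencies $k_1,\dots,k_p$ such that every real, even, continuous $g$ satisfies
$$\sum_{a=1}^p\int|\hat u_a(k)|^2\big(g(k)-g(k_a)\big)^2dk\ \le\ C_d\,|\partial\Omega|\Big(\sum_z|z|_1^2\,|\hat g(z)|\Big)^2 .$$

Exact plane waves cannot be expected: in the continuum, neither a disc nor a triangle has an orthogonal basis of them (Fuglede, 1974). General theorems on almost commuting matrices (Glebsky, 2010; Filonov & Kachkovskiy, 2010) give an error $o(p)$ when $|\partial\Omega|=o(p)$, but not the order of the perimeter. The problem also resembles the localisation of Wannier functions (Marzari & Vanderbilt, 1997), with space and frequency exchanged.

The difficulty is that sharp cuts in both space and frequency produce a logarithm, familiar from the entanglement of free fermions (Gioev & Klich, 2006; Wolf, 2006). We avoid it by cutting frequency space at successively coarser scales and deforming the Fourier basis after each cut. Each deformation is chosen to disturb the remaining error very little, so errors from different scales do not accumulate. See Apps. B–D.

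### 3.2. A Lower Bound for All Bases

Let $\mathcal F$ be the linear span of the functions $f_\omega$. Let $\mathcal F_1$ be the span of $\mathcal F$ and the constant function.

**Prop. 4 (Lower bound).** Consider a reversible field in Mod. 2. Let $\mathcal A\subset\mathbb R^d$ be a nonempty bounded open set with $C^1$ boundary, and put $\Omega_L=\mathbb Z^d\cap L\mathcal A$.

1. If $\dim\mathcal F_1\le2$, then $\kappa_{\rm orth}(\Omega)=0$ for every $\Omega$. Otherwise, $\kappa_{\rm orth}(\Omega_L)\ge cL^{d-1}$ for all large $L$.
2. If $\dim\mathcal F\le2$, then $\kappa_{\rm dec}(\Omega)=0$ for every $\Omega$. Otherwise, $\kappa_{\rm dec}(\Omega_L)\ge cL^{d-1}$ for all large $L$.

Here $c>0$ depends on $f$ and $\mathcal A$.

The spectral matrices of a decoupled model obey an algebraic identity. Using a theorem of Brown & Halmos (1964), App. E shows that the field violates this identity on order $L^{d-1}$ disjoint patches of the boundary.

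### 3.3. Generality of the OILMM

Since $|\partial\Omega_L|=O(L^{d-1})$, Props. 2 and 4 leave three possibilities.

**Cor. 1.** For a field in Mod. 2 and $\Omega_L$ as above, the least loss of an OILMM as $L\to\infty$ is as follows.

| Field | $\kappa_{\rm orth}(\Omega_L)$ |
|---|---|
| Not reversible | $v_f\,p+O(p^{1-1/d})$, with $v_f>0$ |
| Reversible, $\dim\mathcal F_1\ge3$ | $\Theta(p^{1-1/d})$ |
| Reversible, $f(k,\omega)=a(\omega)+b(\omega)g(k)$ | $0$ |

The same holds for $\kappa_{\rm dec}$, with the last two rows replaced by the cases $\dim\mathcal F\ge3$ and $\dim\mathcal F\le2$.

## 4. Examples

### 4.1. Diffusion

Suppose that each time step applies a spatial filter and adds unit white noise. Let the symbol $\phi$ of the filter be a real, even, nonconstant trigonometric polynomial with $|\phi|<1$. Then $f=(1-2\phi\cos\omega+\phi^2)^{-1}$. Distinct values of $\cos\omega$ give rational functions of $\phi$ with distinct poles, so $\dim\mathcal F=\infty$. Both classes of models lose $\Theta(L^{d-1})$ on $\Omega_L$, and dropping orthogonality gains at most a constant factor.

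### 4.2. Two Separable Components

Let $f=a_1(\omega)g_1(k)+a_2(\omega)g_2(k)$, with smooth, positive, even factors. Suppose that $a_1,a_2$ are linearly independent, and so are $1,g_1,g_2$. Then a nonorthogonal basis is exact, while the best OILMM loses $\Theta(L^{d-1})$.

### 4.3. Eigenvectors of the Spatial Covariance

Take $\Omega=\{1,\dots,L\}^2$, a transcendental $\gamma\in(0,1)$, and
$$f=4+\cos k_1+\gamma\cos k_2+\sin k_1\sin k_2\cos\omega .$$
The spatial covariance $T_\Omega(4+\cos k_1+\gamma\cos k_2)$ has simple eigenvalues, and its eigenvectors are products of real sine vectors. The matrix $T_\Omega(\sin k_1\sin k_2)$ is a Kronecker product of antisymmetric matrices, so its diagonal vanishes in this basis. Its squared Frobenius norm is $(L-1)^2/4$. By equation (2) in App. A, this basis loses $\Theta(L^2)$ even with the best latent kernels. The basis $U_\Omega$ loses $O(L)$.

The order $L$ is optimal here. For $\sin k_2\neq0$, the functions $1$, $f_0$, $f_\pi$ are linearly independent in $k_1$. The argument of App. E therefore applies with $w=(1,0)$, using patches along one side of the square.

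## 5. Discussion and Conclusion

We determined the order of the least loss of the OILMM for the fields of Mod. 2 on large smooth domains. Irreversibility costs a fixed amount per site. For reversible fields, nonseparability costs at most a boundary term, whatever the shape of the set of sites.

The upper bound uses $m=p$ and sites on a lattice. Its constant is large, and we have not studied the cost of computing $U_\Omega$. The lower bound covers all decoupled models, but not mixing models with dense projected noise. The leading constant of the area law remains open.

---

# Supplementary Material

## Table of Contents

- A. The Loss of a Basis
- B. Three Lemmas on Projections
- C. Localised Orthonormal Bases
- D. Proofs of Props. 2 and 3
- E. Proof of Prop. 4

## Notation and Assumptions

For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_{\rm op}$ is the operator norm, $[A,B]=AB-BA$, and $d[A]$ is the diagonal part. All projections are orthogonal. The constant $C$ may change from line to line.

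Under Mod. 2, $f$ is continuous, and we fix $0<f_-\le1\le f_+$ with $f_-\le f\le f_+$. The sums $\sum_z(1+|z|^2)|\hat f_\omega(z)|$ are bounded uniformly in $\omega$.

## A. The Loss of a Basis

*Proof of Prop. 1.* Given a decoupled model, let $B$ stack $\Sigma_TH^\top\Sigma^{-1}$ above a $(p-m)\times p$ matrix $B_\perp$ with $B_\perp H=0$ and $B_\perp\Sigma B_\perp^\top=I$. Then $BH$ is the identity above a zero block, and $B\Sigma B^\top=\operatorname{diag}(\Sigma_T,I)$. Hence $B$ is invertible, and the $p$ series in $By$ are independent under the model. For an OILMM, this independence also holds when $B^\top$ is an orthogonal completion of $U$.

Among laws that make these series independent, the divergence from the field is minimised by the product of their true marginal laws. By Szegő's limit theorem for block Toeplitz determinants, this minimum divided by $n$ tends to $\mathcal L_f(B)$.

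Conversely, each marginal has a spectral density bounded below. It is therefore a GP of some variance $S_{aa}>0$ plus white noise of a common small variance $\sigma^2$. So the product law is the decoupled model with $H=B^{-1}S^{1/2}$ and $\Sigma=\sigma^2B^{-1}B^{-\top}$. It is an OILMM if $B$ is orthogonal. ∎

For a reversible field, $\Gamma_\omega$ is real. Put $G_\omega=B^{-1}d[B\Gamma_\omega B^\top]B^{-\top}$. The eigenvalues $\mu_a$ of $G_\omega^{-1}\Gamma_\omega$ sum to $p$, so
$$\mathcal L_f(B)=\frac12\int j(\omega)\,d\omega,\qquad j(\omega)=\sum_a(\mu_a-1-\log\mu_a).\tag{1}$$
If $B$ is orthogonal, both $G_\omega$ and $\Gamma_\omega$ have spectrum in $[f_-,f_+]$. With constants depending only on $f_\pm$, it follows that
$$c\,\|\Gamma_\omega-G_\omega\|^2\le j(\omega)\le C\,\|\Gamma_\omega-G_\omega\|^2.\tag{2}$$

## B. Three Lemmas on Projections

Apps. B and C take place in a finite-dimensional real Euclidean space. The first lemma and its construction are due to de la Salle (2022), following Kempe & Vidick (2011). We include a proof because we need real matrices.

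**Lem. 1.** Let finitely many matrices $a_i\succeq0$ sum to $I$, and let $W\succeq0$. Write $\|Y\|_W^2=\operatorname{tr}(YWY^\top)$ and $\epsilon=\sum_i\operatorname{tr}((a_i-a_i^2)W)$. There are projections $\pi_i$ summing to $I$ with $\sum_i\|\pi_i-a_i\|_W^2\le15\epsilon$.

*Proof.* Let $\varphi(Y)=\operatorname{tr}(YW)$, and let $N$ be the dimension. Diagonalise every $a_i$, and give each eigenpair $(\mu,\xi)$ the weight $\mu\,\xi^\top W\xi$. Select the $N$ eigenpairs of largest weight overall, and let $q_i$ project onto those selected from $a_i$. The eigenvalues lie in $[0,1]$ and sum to $N$, so $\sum_i\varphi(q_ia_i)\ge\sum_i\varphi(a_i^2)$. Thus $A=(\sum_iq_ia_i)^{1/2}$ satisfies $0\preceq A\preceq I$ and $\varphi(I-A^2)\le\epsilon$.

Let $V$ be the isometry $h\mapsto(a_i^{1/2}h)_i$ into a direct sum with coordinate projections $J_i$. The projection $\Pi=\bigoplus_iq_i$ has rank $N$. Polar decomposition therefore gives $\Pi V=uA$ with $u$ an isometry onto the range of $\Pi$. Since $\Pi$ commutes with the $J_i$, the matrices $\pi_i=u^\top J_iu$ are projections summing to $I$. Using $u^\top V=A$,
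$$\pi_i-a_i=u^\top J_i(u-V)+u^\top(J_iV-Va_i)+(A-I)a_i .$$

We sum the squared $W$-norms of each term over $i$. The first gives at most $\|u-V\|_W^2=2\varphi(I-A)\le2\epsilon$. The second gives at most $\sum_i\varphi(a_i-a_i^2)=\epsilon$. For the third, $(I-A)^2\preceq I-A^2\preceq I-q_ia_i$, and
$$a_i(I-q_ia_i)a_i\preceq(a_i-q_ia_i)+(a_i-a_i^2),$$
so it gives at most $2\epsilon$. Finally, $(1+2\sqrt2)^2<15$. ∎

A *labelled basis* is an orthonormal basis $(v_a)$ together with labels $\lambda_a\in\mathbb R^q$.

**Lem. 2.** Let $e,e'$ be projections, and let $\Lambda_0\subset\mathbb R^q$ be a nonempty set within $\ell_\infty$-distance $\rho$ of a point $\zeta$. Given a basis of the range of $e$ labelled in $\Lambda_0$, put $Y_l=\sum_a(\lambda_{al}-\zeta_l)v_av_a^\top$. There is a basis of the range of $e'$, labelled in $\Lambda_0$, whose corresponding matrices satisfy $\|Y_l'-Y_l\|\le5\rho\|e-e'\|$ for all $l$.

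*Proof.* Let $\gamma=\|e-e'\|$. The ranks differ by at most $\gamma^2$. Remove surplus basis vectors from $e$, or surplus dimensions from $e'$, to obtain projections $e_0,e_0'$ of equal rank with $\|e_0-e_0'\|\le2\gamma$. Let $\theta_j$ be their principal angles. Matching principal vectors gives a partial isometry $V$ from the range of $e_0$ onto that of $e_0'$, with
$$\|V-e_0\|^2=2\sum_j(1-\cos\theta_j)\le2\sum_j\sin^2\theta_j=\|e_0-e_0'\|^2 .$$
Transport the retained vectors by $V$ and keep their labels. This changes $Y_l$ by at most $4\rho\gamma$. Label any new vectors arbitrarily in $\Lambda_0$. The added or removed vectors contribute at most $\rho\gamma$. ∎

A labelled basis of the whole space defines commuting matrices $X_l=\sum_a\lambda_{al}v_av_a^\top$. For $\rho>0$, it also defines the seminorm
$$|Y|_\rho=\max_{l\le q}\ \sup_{|s|\le1/\rho}\big\|[e^{isX_l},Y]\big\| .$$
A grid of half-open cubes in $\mathbb R^q$ defines projections $E_c$ onto the span of the basis vectors with labels in cell $c$. Put $\operatorname{off}Y=Y-\sum_cE_cYE_c$. Then $\sum_c\|[E_c,Y]\|^2=2\|\operatorname{off}Y\|^2$.

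**Lem. 3.** The following hold.

1. $|YY'|_\rho\le\|Y\|_{\rm op}|Y'|_\rho+|Y|_\rho\|Y'\|_{\rm op}$.
2. $|Y|_{\rho/M}\le M|Y|_\rho$ for integers $M\ge1$, and $|Y|_\rho\le\max_l\|[X_l,Y]\|/\rho$.
3. For a uniformly shifted grid of side $\rho$, $\mathbb E\|\operatorname{off}Y\|^2\le C_q\|Y\|\,|Y|_\rho$.

*Proof.* Parts 1 and 2 follow from the product rule for commutators and $|e^{is\delta}-1|\le|s\delta|$. For part 3, labels differing by $\delta$ are separated with probability at most $\sum_l\min(|\delta_l|/\rho,1)$. Moreover,
$$\min(\delta_l^2/\rho^2,1)\le C\rho\int_0^{1/\rho}|e^{is\delta_l}-1|^2ds .$$
Apply Cauchy–Schwarz to the entries of $Y$ in the labelled basis. ∎

## C. Localised Orthonormal Bases

Fix a set $\Lambda\subset[-1,1]^q$ of allowed labels, and put $\alpha=2q+6$. The next lemma handles one scale. The factor $1/M$ in (4) is what prevents a logarithm.

**Lem. 4.** There is $C_0\ge1$, depending only on $q$, with the following property. Let $M\ge2$ be an integer and $\rho,\nu>0$. Let $P$ be a projection, and let $Q$ be a projection that is diagonal in a basis labelled in $\Lambda$. Suppose that
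$$\|P-Q\|\le M^\alpha\nu,\qquad|P|_\rho\le M^{-\alpha}\nu .$$
Then there are a new basis labelled in $\Lambda$, with matrices $X_l'$ and seminorms $|\cdot|'_\tau$, and a projection $Q'$ diagonal in it, such that
$$\|P-Q'\|\le C_0\nu,\tag{3}$$
$$|P|'_\tau\le|P|_\tau+\frac{C_0\,\rho\nu}{M\tau}\quad\text{for all }\tau>0,\tag{4}$$
$$\|X_l'-X_l\|\le C_1(q,M)\,\rho\nu\quad\text{for all }l.\tag{5}$$

*Proof.* Here $C$ depends on $q$ but not on $M$.

**Step 1: the new projection.** Apply Lem. 3(3) to $P-Q$. Since $Q$ is diagonal, some grid of side $\rho$ has $\|\operatorname{off}P\|^2\le C\nu^2$. Call its cells *coarse*, write $E_c$ for their projections and $\zeta_c$ for their centres, and put $\bar P=\sum_cE_cPE_c$. Then $0\preceq\bar P\preceq I$, and
$$\operatorname{tr}(\bar P-\bar P^2)=\|\operatorname{off}P\|^2\le C\nu^2,\qquad\|[X_l,\bar P]\|\le2\rho|P|_\rho\le2\rho\nu M^{-\alpha}.\tag{6}$$
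The second bound uses $|\delta|\le2\rho|e^{i\delta/\rho}-1|$ for $|\delta|\le\rho$.

As in Connes (1976), we use a random threshold. Let $Q'$ be the spectral projection of $\bar P$ above $\theta$, with $\theta$ uniform on $[1/3,2/3]$. It commutes with every $E_c$, and $\|\bar P-Q'\|^2\le2\operatorname{tr}(\bar P-\bar P^2)$. Thus $Z=P-Q'$ satisfies $\|Z\|\le C\nu$, which is (3). Also $\|Z\|_{\rm op}\le1$.

Put $\tilde X_l=X_l-\sum_c\zeta_{cl}E_c$. It has operator norm at most $\rho$, and it has the same commutators with $\bar P$ and $Q'$ as $X_l$. In an eigenbasis of $\bar P$, the quantity $\|[X_l,Q']\|^2$ is the sum of the squared entries of $\tilde X_l$ over pairs of eigenvalues $\mu,\mu'$ separated by $\theta$. There are two kinds of pairs.

- Suppose both eigenvalues lie in $[1/6,5/6]$. By (6), at most $C\nu^2$ eigenvalues do, so this submatrix of $\tilde X_l$ has Frobenius norm at most $C\rho\nu$. A pair is separated with probability at most $3|\mu-\mu'|$. By Cauchy–Schwarz, the expected contribution is at most $C\rho\nu\|[X_l,\bar P]\|$.
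- Every other separated pair has $|\mu-\mu'|\ge1/6$. These pairs contribute at most $36\|[X_l,\bar P]\|^2$.

Summing over $l$, we can therefore fix $\theta$ with $\|[X_l,Q']\|\le C\rho\nu M^{-\alpha/2}$ for all $l$. By Lem. 3(2),
$$|Q'|_\tau\le C\rho\nu M^{-q-3}/\tau\quad\text{for all }\tau>0.\tag{7}$$

**Step 2: a finer partition that commutes with $Q'$.** Take a uniformly shifted grid of side $\rho/M$, with projections $F_i$. Call its cells *fine*. They need not be nested in the coarse cells. We have
$$[Q',F_i]Z=Q'[F_i,Z]-[F_i,Q'Z].$$
Both $Z$ and $Q'Z$ have Frobenius norm at most $C\nu$. By (7) and Lem. 3(1–2), both have seminorm $|\cdot|_{\rho/M}$ at most $C\nu M^{-q-2}$. Lem. 3(3) then lets us fix the fine grid so that
$$\sum_i\|[Q',F_i]Z\|^2\le C\nu^2M^{-q-2}.$$
Since $Q$ commutes with the $F_i$, we also have $\sum_i\|[Q',F_i]\|^2\le2\|Q'-Q\|^2\le CM^{2\alpha}\nu^2$.

Write $Q'_+=Q'$ and $Q'_-=I-Q'$, and similarly $Q_\pm$. Put $a_i=\sum_\pm Q'_\pm F_iQ'_\pm$. Direct multiplication gives
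$$F_i-a_i=(2Q'-I)[Q',F_i],\qquad a_i-a_i^2=(F_i-a_i)^2 .$$
With $W=Z^2+M^{-2\alpha-q-2}I$, it follows that
$$\sum_i\operatorname{tr}((a_i-a_i^2)W)=\sum_i\|F_i-a_i\|_W^2\le C\nu^2M^{-q-2}.$$

The $a_i$ are block diagonal with respect to the projections $E_cQ'_\pm$. Apply Lem. 1 in each block, with the corresponding diagonal block of $W$, using only the indices $i$ with $E_cF_i\ne0$. Summing over blocks gives projections $F_i'$ that sum to $I$ and commute with $Q'$ and every $E_c$. They satisfy $E_cF_i'=0$ whenever $E_cF_i=0$. They also satisfy $\sum_i\|F_i'-F_i\|_W^2\le C\nu^2M^{-q-2}$, which yields
$$\sum_i\|(F_i'-F_i)Z\|^2\le C\nu^2M^{-q-2},\qquad\sum_i\|F_i'-F_i\|^2\le CM^{2\alpha}\nu^2.\tag{8}$$

**Step 3: the new basis.** For every $c,i$ with $E_cF_i\neq0$ and each sign, apply Lem. 2 to $e=E_cF_iQ_\pm$ and $e'=E_cF_i'Q'_\pm$. Use the old basis vectors for $e$, the centre $\zeta_c$, and the labels of $\Lambda$ that lie in both cells. Together, the resulting vectors form a labelled basis in which $Q'$ is diagonal. By (8),
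$$\sum_{c,i,\pm}\|e-e'\|^2\le4\|Q-Q'\|^2+2\sum_i\|F_i-F_i'\|^2\le CM^{2\alpha}\nu^2 .$$
For each $c$, both families of projections sum to $E_c$. Hence $X_l'-X_l$ is the sum of the differences $Y_l'-Y_l$ from Lem. 2. Different coarse cells give orthogonal contributions, and each coarse cell meets at most $(M+1)^q$ fine cells. Cauchy–Schwarz gives (5).

**Step 4: the seminorm.** Fix $l$ and $|s|\le1/\tau$. Write $g(\lambda)=e^{is\lambda_l}$ and $g(X)=e^{isX_l}$. Choose a point $\zeta_{ci}$ in each intersection of cells used above. Every old or new label lies within $\rho/M$ of the corresponding $\zeta_{ci}$, so
$$g(X')-g(X)=\sum_{c,i}\big(g(\zeta_{ci})-g(\zeta_c)\big)E_c(F_i'-F_i)+\mathcal R,\qquad\|\mathcal R\|_{\rm op}\le\frac{2\rho}{M\tau}.$$
The coefficients have modulus at most $\rho/\tau$. By orthogonality of the $E_c$, Cauchy–Schwarz and (8),
$$\|(g(X')-g(X))Z\|\le\frac\rho\tau\,(M+1)^{q/2}\,C\nu M^{-q/2-1}+\frac{2\rho}{M\tau}\|Z\|\le\frac{C\rho\nu}{M\tau}.$$
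The same bound holds with $Z$ on the left, by transposition. Since $Q'$ commutes with $g(X')$,
$$[g(X'),P]=[g(X),P]-[g(X),Q']+[g(X')-g(X),Z].$$
Together with (7), this proves (4). ∎

**Prop. 5.** Let $X_1,\dots,X_q$ come from a basis labelled in $\Lambda\subset[-1,1]^q$, and let $b>0$. Let $P$ be a projection with $\|[e^{isX_l},P]\|^2\le b|s|$ for all real $s$ and all $l$. Then the range of $P$ has an orthonormal basis $(u_a)$ with labels $\lambda_a\in\Lambda$ such that
$$\sum_a\sum_l\|(X_l-\lambda_{al})u_a\|^2\le C_q\,b .$$

*Proof.* Let $p\ge1$ be the rank of $P$. Set
$$M=\lceil4C_0^2\rceil,\qquad R=M^\alpha/C_0,\qquad\rho_j=R^{2j}\,b/p,\qquad\nu_j=2M^\alpha\sqrt{b/\rho_j}.$$
Start from the given basis and $Q_0=0$, and apply Lem. 4 with $(\rho_j,\nu_j)$ for $j=0,1,\dots$. We check its hypotheses by induction.

First, $\|P-Q_0\|=\sqrt p\le M^\alpha\nu_0$. For $j\ge1$, (3) gives $\|P-Q_j\|\le C_0\nu_{j-1}=M^\alpha\nu_j$. Second, $\rho_i\nu_i=R^{i-j}\rho_j\nu_j$ and $R\ge2$. By (4), the seminorm after $j$ steps therefore satisfies
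$$|P|^{(j)}_{\rho_j}\le\sqrt{\frac b{\rho_j}}+\sum_{i<j}\frac{C_0\rho_i\nu_i}{M\rho_j}\le\nu_j\Big(\frac1{2M^\alpha}+\frac{2C_0^2}{M^{\alpha+1}}\Big)\le M^{-\alpha}\nu_j .$$

Stop after $J$ steps, where $J\ge0$ is the first index with $\rho_J\ge1$. Then $\|P-Q_J\|\le M^\alpha\nu_J\le C\sqrt b$. By (5),
$$\|X_l^{(J)}-X_l\|\le C\sum_{j<J}\sqrt{b\rho_j}\le C\sqrt b .$$

Apply Lem. 2 to $e=Q_J$ and $e'=P$, with $\zeta=0$, $\rho=1$ and $\Lambda_0=\Lambda$. This gives a labelled basis $(u_a)$ for which $Y_l'=\sum_a\lambda_{al}u_au_a^\top$ is within $5\|P-Q_J\|$ of $X_l^{(J)}Q_J$. Hence
$$\Big(\sum_a\|(X_l-\lambda_{al})u_a\|^2\Big)^{1/2}=\|X_lP-Y_l'\|\le\|X_l-X_l^{(J)}\|+6\|P-Q_J\|\le C\sqrt b .\qquad∎$$

## D. Proofs of Props. 2 and 3

*Proof of Prop. 3.* Let $\mathcal V$ consist of the coordinate vectors $e_i$ and the sums $e_i+e_j$ with $i<j$. Embed $\Omega$ in $(\mathbb Z/N\mathbb Z)^d$, with $N$ so large that translation by $\pm v$, for $v\in\mathcal V$, causes no wrapping. Let $P$ project onto $\mathbb R^\Omega$, let $S_v$ be translation by $v$, and put $X_v=(S_v+S_{-v})/2$. These matrices come from the real Fourier basis, with labels $(\cos k\cdot v)_{v\in\mathcal V}$.

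We check the hypothesis of Prop. 5. Write $e^{isX_v}=\sum_{-N/2<h\le N/2}\beta_hS_{hv}$. Apply Parseval's identity to $\theta\mapsto e^{is\cos\theta}$ on $N$ equally spaced points, and then to its first difference:
$$\sum_h|\beta_h|^2=1,\qquad\sum_h|\beta_h|^2\,|e^{2\pi ih/N}-1|^2\le(2\pi s/N)^2 .$$
Since $|e^{2\pi ih/N}-1|\ge4|h|/N$, Cauchy–Schwarz gives $\sum_h|h||\beta_h|^2\le2|s|$. The matrices $[S_{hv},P]$ have disjoint supports, and
$$\|[S_{hv},P]\|^2=|\Omega\,\triangle\,(\Omega+hv)|\le|h|\,|\partial\Omega| .$$
Thus Prop. 5 applies with $b=2|\partial\Omega|$. As there is no wrapping, its conclusion holds on $\mathbb Z^d$ and reads
$$\sum_a\sum_{v\in\mathcal V}\int|\hat u_a(k)|^2(\cos k\cdot v-\cos k_a\cdot v)^2dk\le C_d|\partial\Omega| .$$

If the right side in Prop. 3 is finite, then $g(k)=\sum_z\hat g(z)\cos k\cdot z$. It therefore remains to show that
$$|\cos k\cdot z-\cos k'\cdot z|\le4|z|_1^2\max_{v\in\mathcal V}|\cos k\cdot v-\cos k'\cdot v| .\tag{9}$$

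Put $\xi=(k+k')/2$ and $\eta=(k-k')/2$. Choose $i$ maximising $|\sin\xi_i|$ and $j$ maximising $|\sin\eta_j|$, and call the maxima $s_\xi$ and $s_\eta$. The function $|\sin|$ is subadditive, so the left side of (9) satisfies
$$2|\sin(\xi\cdot z)\sin(\eta\cdot z)|\le2|z|_1^2s_\xi s_\eta .$$
Take $v=e_i$ if $|\sin\eta_i|\ge s_\eta/2$. Otherwise take $v=e_j$ if $|\sin\xi_j|\ge s_\xi/2$. In the remaining case $i\ne j$, and we take $v=e_i+e_j$. Each choice gives $|\sin(\xi\cdot v)\sin(\eta\cdot v)|\ge s_\xi s_\eta/4$, which proves (9). ∎

*Proof of Prop. 2.* Let $U_\Omega$ have the columns $u_a$ from Prop. 3. First suppose that the field is reversible. The diagonal part is the closest diagonal matrix in Frobenius norm, so
$$\|\Gamma_\omega-G_\omega\|^2\le\sum_a\|(\Gamma_\omega-f_\omega(k_a))u_a\|^2\le\sum_a\int|\hat u_a|^2\big(f_\omega-f_\omega(k_a)\big)^2dk\le C_f|\partial\Omega| .$$
By (1) and (2), $\mathcal L_f(U_\Omega^\top)\le C_f|\partial\Omega|$.

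For a general field, $\bar f$ defines a reversible field in Mod. 2, and $\operatorname{Re}\Gamma_\omega=T_\Omega(\bar f_\omega)$. Since $B$ is real,
$$\mathcal L_f(B)=\mathcal L_{\bar f}(B)+\frac12\int\big[\log\det T_\Omega(\bar f_\omega)-\log\det T_\Omega(f_\omega)\big]d\omega .\tag{10}$$

We estimate the determinants as in Laptev & Safarov (1996). Let $g$ be $f_\omega$ or $\bar f_\omega$, and let $\xi$ be a unit eigenvector of $T_\Omega(g)$ with eigenvalue $\mu=\int|\hat\xi|^2g$. Taylor's theorem gives
$$0\le\log\mu-\int|\hat\xi|^2\log g\le\frac1{2f_-^2}\int|\hat\xi|^2(g-\mu)^2 .$$
The last integral is the squared norm of the part of $T_{\mathbb Z^d}(g)\xi$ outside $\Omega$. Over an eigenbasis, these integrals sum to $\sum_z|\hat g(z)|^2\,|(\Omega+z)\setminus\Omega|\le C_f|\partial\Omega|$, and the functions $|\hat\xi|^2$ sum to $p$. Hence
$$\Big|\log\det T_\Omega(g)-p\int\log g\Big|\le C_f|\partial\Omega| .$$

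The last term of (10) is therefore within $C_f|\partial\Omega|$ of $v_fp$. The first term is nonnegative for every $B$, and is at most $C_f|\partial\Omega|$ for $B=U_\Omega^\top$. ∎

## E. Proof of Prop. 4

If $\dim\mathcal F_1\le2$, all the $\Gamma_\omega$ lie in the span of $I$ and one real symmetric matrix, so one orthogonal matrix diagonalises them. If $\dim\mathcal F\le2$, they lie in the span of a positive definite matrix and a symmetric matrix, so one congruence diagonalises them. Prop. 1 gives the two claims of zero loss.

For the lower bounds, choose linearly independent functions $g_1,g_2,g_3$. In part 2, take $g_j=f_{\omega_j}$ for three frequencies. In part 1, take $g_1=f_{\omega_1}$, $g_2=1$ and $g_3=f_{\omega_3}$. For positive definite operators, define
$$\Delta(A_1,A_2,A_3)=A_1A_2^{-1}A_3-A_3A_2^{-1}A_1 .$$
This vanishes whenever $A_j=B^{-1}D_jB^{-\top}$ with all $D_j$ diagonal. For any $S\subset\mathbb Z^d$, put $\Delta_S=\Delta(T_S(g_1),T_S(g_2),T_S(g_3))$.

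**Step 1: the identity fails on a half-space.** There are three points at which the matrix of values of $g_1,g_2,g_3$ is invertible. For $w=(1,N,\dots,N^{d-1})$, the closed curve $\theta\mapsto\theta w$ comes within $2\pi/N$ of every point of the torus in each coordinate. This follows by choosing the base-$N$ digits of $\theta/2\pi$. For large $N$, the $g_j$ are therefore linearly independent on this curve, and on all its sufficiently small translates.

Make the unimodular change of coordinates $z\mapsto(w\cdot z,z_2,\dots,z_d)$, which preserves the hypotheses on $\mathcal A$. In the new coordinates, let $\mathbb H=\{z\in\mathbb Z^d:z_1\ge0\}$. A Fourier transform in $z_2,\dots,z_d$ decomposes $T_{\mathbb H}(g)$ into Toeplitz operators $T(\cdot)$ on the half-line. Their symbols are the restrictions of $g$ to translates of the curve.

On one such translate, factor $g_2=|h|^2$ with $h$ and $1/h$ bounded and analytic in the disc. Then $T(h)$ is invertible and $T(g_j)=T(h)^*T(g_j/g_2)T(h)$. The corresponding component of $\Delta_{\mathbb H}$ is thus
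$$T(h)^*\,\big[T(g_1/g_2),\,T(g_3/g_2)\big]\,T(h).$$

Brown & Halmos (1964) prove that two Toeplitz operators with bounded symbols commute only if both symbols are analytic, both are co-analytic, or a nontrivial linear combination of them is constant. A real analytic or co-analytic symbol is constant. Each alternative would therefore make $g_1,g_2,g_3$ linearly dependent on the translate. So the component is nonzero for all small translates, and $\Delta_{\mathbb H}\ne0$.

**Step 2: the failure is local.** Fix $\beta>0$ with $4\beta<\|\Delta_{\mathbb H}\|_{\rm op}$. Approximate the $g_j$ uniformly by real, even trigonometric polynomials. Approximate $x\mapsto1/x$ uniformly by a polynomial on $[f_-/2,2f_+]$. Substituting these approximations gives operators $\tilde\Delta_S$ with $\|\tilde\Delta_S-\Delta_S\|_{\rm op}\le\beta/2$ for all $S$. By uniform continuity of $f$, there are intervals $I_j$ around the $\omega_j$ such that
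$$\|\tilde\Delta_S-\Delta_S\|_{\rm op}\le\beta\tag{11}$$
still holds for all $S$ when $\Delta_S$ is formed with any frequencies from these intervals.

Choose a finitely supported unit vector $\xi$ with $\|\tilde\Delta_{\mathbb H}\xi\|\ge3\beta$. Since $\tilde\Delta_S$ is a polynomial in operators of finite range, there is a cube $\mathcal C$ about the origin that contains every site involved in computing $\tilde\Delta_S\xi$. Call $z+\mathcal C$ a *patch* of $\Omega$ if
$$\Omega\cap(z+\mathcal C)=z+(\mathbb H\cap\mathcal C).$$
Suppose that $\Omega$ has $n_\Omega$ disjoint patches. The corresponding translates of $\xi$ are orthonormal. Their images under $\tilde\Delta_\Omega$ are orthogonal and have norm at least $3\beta$. Consequently,
$$\|Y-\tilde\Delta_\Omega\|_{\rm op}\le2\beta\quad\Longrightarrow\quad\operatorname{rank}Y\ge n_\Omega .\tag{12}$$

**Step 3: every patch costs a constant.** Fix an invertible $B$, orthogonal in part 1, and define $G_\omega$ and $j(\omega)$ as in (1). For $\epsilon\in(0,1/2)$, at most $C_\epsilon j(\omega)$ eigenvalues of $\Gamma_\omega^{-1/2}G_\omega\Gamma_\omega^{-1/2}$ lie outside $[1-\epsilon,1+\epsilon]$. Replacing these eigenvalues by $1$ gives a matrix $\tilde G_\omega\succeq(f_-/2)I$ with
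$$\|\tilde G_\omega-\Gamma_\omega\|_{\rm op}\le\epsilon f_+,\qquad\operatorname{rank}(\tilde G_\omega-G_\omega)\le C_\epsilon j(\omega).$$

Take any $\omega_j\in I_j$. In part 1, read $I$ for both $G_{\omega_2}$ and $\tilde G_{\omega_2}$, and read $0$ for $j(\omega_2)$. This is legitimate because $I=B^{-1}B^{-\top}$ for orthogonal $B$.

We have $\Delta(G_{\omega_1},G_{\omega_2},G_{\omega_3})=0$. Inverting two matrices preserves the rank of their difference. Hence $Y=\Delta(\tilde G_{\omega_1},\tilde G_{\omega_2},\tilde G_{\omega_3})$ satisfies
$$\operatorname{rank}Y\le2C_\epsilon\big(j(\omega_1)+j(\omega_2)+j(\omega_3)\big).$$
Choose $\epsilon$, depending only on $\beta$ and $f_\pm$, so that $\|Y-\Delta_\Omega\|_{\rm op}\le\beta$. By (11) and (12), $\operatorname{rank}Y\ge n_\Omega$. Averaging over the intervals and using $j\ge0$ gives $\mathcal L_f(B)\ge c\,n_\Omega$, with $c>0$ independent of $B$ and $\Omega$.

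**Step 4: counting patches.** If $d=1$, the left end of $\Omega_L$ provides a patch for large $L$.

Let $d\ge2$, and take $\eta>0$ small relative to $1/\operatorname{diam}\mathcal C$. Consider a point of the closure of $\mathcal A$ that minimises $z_1-\eta z_2$. Near this point, $\mathcal A$ has the form $\{z_1>\psi(z')\}$, where $z'=(z_2,\dots,z_d)$. On a sufficiently small cube $V$ of values of $z'$, we have $\partial_2\psi\ge\eta/2$ and $|\nabla\psi|\le2\eta$.

Above $LV$, the boundary of $L\mathcal A$ has height $L\psi(z'/L)$. A unit step in $z_2$ raises this height by an amount in $[\eta/2,2\eta]$. Starting from any lattice point well inside $LV$, we therefore reach, within $O(1/\eta)$ steps, a point where its fractional part lies in $[1/3,2/3]$. By the choice of $\eta$, its integer part is constant within distance $\operatorname{diam}\mathcal C$ of that point. The lowest site of $\Omega_L$ just above the boundary there is the centre of a patch.

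Starting points spaced a large constant apart give $n_{\Omega_L}\ge cL^{d-1}$ disjoint patches for all large $L$. Step 3 and Prop. 1 complete the proof. ∎
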